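# Optimal Action Pruning for Parametric and Weighted MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many actions of a Markov decision process must be kept so that no state loses maximal expected weight under any graph-preserving valuation. For trivially parametric models with non-negative weights, we show that a pruning is safe if and only if it satisfies a fixed list of at most quadratically many almost-sure reachability constraints. It follows that the optimal pruning problem, whose obvious upper bound is $\Sigma_2^p$, lies in $\Theta_2^p$, and we prove that it is complete for this class. The characterisation extends to models in which $k$ distributions are arbitrarily constrained, at the price of a factor $2^k$, and an exponential dependence on $k$ is unavoidable. If any number of distributions may be fixed constants, optimal pruning becomes $\Sigma_2^p$-complete, although the never-worse relation remains coNP-complete. With arbitrary polynomial labels it is complete for $\exists\cdot$coETR.

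## 1 Introduction

Markov decision processes (MDPs) model systems in which controlled choices alternate with random outcomes. Both in verification and in learning, one often knows which outcomes are possible without knowing their probabilities. It is then useful to shrink the model in a way that is correct whatever the probabilities turn out to be.

Le Roux and Pérez [11] introduced the *never-worse relation* (NWR) for this purpose and proved it coNP-complete. Engelen, Pérez and Rao [6] extended it to weighted and parametric MDPs, where it is coETR-complete. They also showed that, in a trivially parametric Markov chain, every non-trivial NWR equivalence class has a unique exit. Their reduction algorithm examines the actions one at a time, and prunes an action when it can infer that the remaining ones are never worse. Further pruning rules, based on games and on SMT solving, appear in [7].

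These works concern whether a given action can be removed. Here we ask *what the best possible outcome of pruning is, and how hard it is to find*. A perfect NWR oracle does not settle the matter, because the order of removals can change the size of the result by a factor linear in the number of states (Example 1). The problem resembles that of finding a smallest equivalent subset of the terms of a DNF formula, which is $\Sigma_2^p$-complete [18].

To our knowledge, this question has not been studied. The closest minimisation problems concern witnessing subsystems [8], where the probabilities are fixed, and sets of strategies that are optimal or nearly optimal across valuations [19, 5, 13], where one pays for whole strategies instead of actions.

**Our contribution.** We characterise all safe prunings of a trivially parametric MDP. There is a set of pairs of vertices, called *demands*, such that a pruning is safe exactly when the first vertex of every demand can still reach the second almost surely (Theorem 1). The reason is an extension of the unique-exit theorem of [6] to MDPs: under a generic valuation, the vertices with any given positive value have exactly one exit.

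The characterisation also holds for interval MDPs with full-dimensional uncertainty sets, and when only some states must keep their value (Theorem 2). We use it, together with matching lower bounds, to obtain the last column below.

| Model | NWR | Optimal pruning |
|---|---|---|
| Trivially parametric | coNP-complete [11, 6] | $\Theta_2^p$-complete (Theorem 3) |
| Each distribution unknown or fixed | coNP-complete ([11], Lemma 3) | $\Sigma_2^p$-complete (Theorem 4) |
| Parametric | coETR-complete [6] | $\exists\cdot$coETR-complete (Theorem 5) |

Thus, unless the polynomial hierarchy collapses, knowing some of the probabilities makes optimal pruning strictly harder. Finally, for trivially parametric MDPs we compute the demands from polynomially many NWR queries that can be listed in advance. If there are no end components, what remains is one set-cover instance per state (Section 5).

Two ingredients have well-known precedents. Splitting a model into value classes and playing almost surely inside each is a standard technique for stochastic games [2, 9]. Generic coefficients are used to put convex embeddings of graphs in general position in [12, 3].

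## 2 Preliminaries

For a directed graph $(V,E)$, we write $vE$ for the set of successors of $v$. The class $\Theta_2^p$ consists of the problems decidable in polynomial time with logarithmically many NP queries.

### 2.1 Stochastic models

**Definition 1 (MDPs).** An MDP $\mathcal M$ consists of a finite bipartite graph $(V,E)$ with $V=S\uplus C$, a set of targets $T\subseteq S$, weights $\rho:T\to\mathbb Q_{\ge0}$, and a non-empty set $\mathcal P$ of admissible valuations.

- The elements of $S$ are *states*, and targets are sinks.
- The elements of $C$ are *choices*, that is, state-action pairs. Each has exactly one predecessor and at least one successor.
- A *valuation* $p$ assigns to each choice $r$ a distribution $p_r$ with support exactly $rE$.

As in [6], the weights are distinct and there is a target $\mathit{fail}$ of weight $0$. The MDP is *non-weighted* if its only other target is $\mathit{fin}$, of weight $1$. All valuations below are admissible. We consider three ways of specifying $\mathcal P$.

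- **Trivially parametric MDPs.** There is no restriction on the valuations.
- **Parametric MDPs.** Transitions are labelled with rational polynomials, and $\mathcal P$ consists of the valuations obtained by substituting reals for the parameters.
- **Polytopic MDPs.** Each $p_r$ must satisfy its own system of rational linear inequalities. This covers intervals and fixed rational distributions.

An MDP has *$k$ constrained choices* if, for a set $K\subseteq C$ of size $k$,
$$\mathcal P=\mathcal P_K\times\prod_{r\notin K}P_r ,$$
where each $P_r$ is convex of dimension $|rE|-1$. The set $\mathcal P_K$ is arbitrary, so it may express constants and shared parameters. Choices outside $K$ are *free*. Trivially parametric MDPs have $k=0$. In a polytopic MDP, we take $K$ to be the choices whose sets of distributions are not full-dimensional. These can be found by linear programming.

In our constructions, choices are unrestricted unless stated otherwise. A *move* is a choice with one successor. A *coin* is a state with a single choice, whose successors are $\mathit{fin}$ and $\mathit{fail}$.

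### 2.2 Values and almost-sure reachability

A strategy selects a choice at every state that has one. The *value* $x_p(v)$ is the maximal expected weight of the target reached from $v$, where reaching no target yields $0$. For $N\subseteq C$, let $\mathcal M_N$ be obtained by deleting the choices outside $N$, and let $x^N_p$ denote its values. Clearly $x_p^N\le x_p$. We omit $p$ when it is fixed.

We write $v\Rightarrow_N Z$ if some strategy of $\mathcal M_N$ visits $Z\subseteq V$ from $v$ with probability $1$. We omit $N$ when $N=C$, and we omit the braces around singletons. The following facts are standard (see [1, Chapter 10]).

**(F1)** The vector $x_p$ is the least non-negative solution of the Bellman equations
$$x(t)=\rho(t),\qquad x(s)=\max_{r\in sE}x(r),\qquad x(r)=\sum_{s'\in rE}p_r(s')\,x(s'),$$
for $t\in T$, $s\in S\setminus T$ and $r\in C$, with $\max\emptyset=0$. Without end components, it is the only solution. One strategy $\sigma$ is optimal from all vertices. In particular, every vertex of positive value has a $\sigma$-path to a target.

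**(F2)** Values are continuous in $p$, and whether a value is zero does not depend on $p$.

**(F3)** The relation $v\Rightarrow_NZ$ does not depend on $p$ and is decidable in polynomial time. For fixed $Z$, one strategy witnesses it for all such $v$. If it holds, then $x^N_p(v)\ge x^N_p(z)$ for some vertex $z\in Z$ of $\mathcal M_N$.

### 2.3 The never-worse relation and reducts

Following [11, 6], we write $v\trianglelefteq W$ if for every $p$ some $w\in W$ has $x_p(v)\le x_p(w)$. We write $v\sim w$ if the two values always agree. The pruning rule of [6], for MDPs without end components, deletes $r\in sE$ when $r\trianglelefteq sE\setminus\{r\}$.

**Definition 2 (Reducts).** A set $N\subseteq C$ is a *reduct* if $x^N_p(s)=x_p(s)$ for all $s\in S$ and all $p\in\mathcal P$. The least size of a reduct is $\mathrm{opt}(\mathcal M)$. The *optimal pruning problem* asks, given $\mathcal M$ and $\ell$, whether $\mathrm{opt}(\mathcal M)\le\ell$.

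A choice is *needed* if it belongs to every reduct. This is so whenever some valuation gives it a positive value that exceeds those of all other choices at its state. A *test set* is a set $\mathcal Q\subseteq\mathcal P$ such that every $N$ that preserves all state values under all $p\in\mathcal Q$ is a reduct.

**Example 1.** Let $n\ge2$. Take coins $c_1,\dots,c_n,d_1,\dots,d_n$ and a state $h$ with a move to each $c_i$. Add states $s_1,\dots,s_n$, where $s_j$ has moves to $d_j$, to $h$, and to each $c_i$. No two states are equivalent. Pruning all moves from the $s_j$ to the $c_i$ leaves a reduct of size $5n$. The NWR also allows us to prune the moves to $h$ first. This leaves $n^2+4n$ choices, none of which can be removed.

## 3 From Values to Almost-Sure Reachability

In this section, we first describe the prunings that preserve values under one valuation. We then show that generic valuations give rise to only a few such descriptions.

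### 3.1 Exits under a fixed valuation

**Definition 3 (Exits).** An *exit* under $p$ is a target, or a choice whose successors do not all have the same value. We write $Z_p(v)$ for the set of exits of value $x_p(v)$.

Fix $p$ and $N$. Say that $R\subseteq S$ is *closed* if every $s\in R$ with $x(s)>0$ satisfies
$$s\Rightarrow_N\{z\in Z_p(s)\mid zE\subseteq R\}.$$

**Lemma 1.** *The set $R^*=\{s\in S\mid x^N(s)=x(s)\}$ is closed and contains every closed set.*

*Proof.* Let $\sigma$ be optimal in $\mathcal M_N$, and call a vertex *tight* if $x^N$ and $x$ agree on it. If $s$ is a tight non-target state of positive value, then
$$x(s)\ge x(\sigma(s))\ge x^N(\sigma(s))=x^N(s)=x(s).$$
So $\sigma(s)$ is tight and has the same value. If a choice is tight, then so are its successors, because $x^N\le x$ and both are averaged with the same positive coefficients. If that choice is not an exit, its successors also share its value.

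Now let $s\in R^*$ with $x(s)>0$. Up to and including its first exit, every $\sigma$-path from $s$ consists of tight vertices of value $x(s)$. By (F1), each of these has a $\sigma$-path to a target, and hence to an exit. So an exit is reached almost surely. The first one lies in $Z_p(s)$ and has all its successors in $R^*$. Thus $R^*$ is closed.

Next, let $R$ be closed and put $g=x-x^N$. Suppose that $\gamma=\max_Rg>0$. Among the states of $R$ with $g(s)=\gamma$, choose $s$ with $x(s)$ largest. Then $x(s)>0$. By (F3), some $z\in Z_p(s)$ has $zE\subseteq R$ and $x^N(z)\le x^N(s)$. Hence $g(z)\ge\gamma$, so $z$ is not a target. Since $g(z)$ is an average of $g$ over $zE\subseteq R$, all successors of $z$ have $g=\gamma$. As $z$ is an exit, one of them has value greater than $x(z)=x(s)$. This contradicts the choice of $s$. ∎

Taking $N=C$, we obtain
$$x_p(v)>0\quad\text{implies}\quad v\Rightarrow Z_p(v)\tag{1}$$
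for all states $v$. It then holds for choices too, since a choice either is an exit or shares its value with all its successors.

### 3.2 Exits under a generic valuation

Given $p$, let $F_0$ be the field generated over $\mathbb Q$ by the probabilities of the constrained choices. Discard one probability of each free choice, and let $d=\sum_{r\notin K}(|rE|-1)$ be the number that remain. We call $p$ *generic* if these $d$ numbers are algebraically independent over $F_0$.

Generic valuations are dense in $\mathcal P$. Indeed, once the constrained distributions are fixed, $F_0$ is countable. The remaining coordinates range over a full-dimensional convex subset of $\mathbb R^d$, and the non-generic points lie on countably many algebraic hypersurfaces.

**Lemma 2.** *Under a generic valuation, the values of the free choices that are exits are algebraically independent over $F_0$. Consequently, each set $Z_p(v)$ has at most one element outside $K$.*

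*Proof.* Let $X$ be the set of free choices that are exits, and let $F=F_0(x(r):r\in X)$.

We first show that all values lie in $F$. Let $\sigma$ be optimal, and let $Y$ consist of $X$, the targets, and the vertices of value $0$. In the Markov chain on $V$ induced by $\sigma$, make $Y$ absorbing and give every free choice outside $Y$ the uniform distribution. These choices are not exits, so $x$ still satisfies the averaging equations outside $Y$. By (F1), every vertex has a path to $Y$. Hence $x$ is the unique solution of these equations with the given values on $Y$. All coefficients and boundary values lie in $F$, and therefore so does the solution.

We now count transcendence degrees. For $r\in X$, the probabilities of $r$ satisfy
$$\sum_{s\in rE}p_r(s)=1\qquad\text{and}\qquad\sum_{s\in rE}x(s)\,p_r(s)=x(r).$$
These equations have coefficients in $F$, and their left-hand sides are linearly independent because $r$ is an exit. So $p_r$ contributes at most $|rE|-2$ to the transcendence degree of $F(p)$ over $F$. Any other free choice contributes at most $|rE|-1$, and constrained choices contribute nothing. Thus
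$$d\le\operatorname{trdeg}(F(p)/F_0)\le\operatorname{trdeg}(F/F_0)+d-|X|.$$
It follows that the $|X|$ generators of $F$ are algebraically independent over $F_0$. In particular, they are distinct and irrational. The weights of the targets are distinct and rational, which gives the second claim. ∎

### 3.3 Characterising reducts

**Definition 4 (Demands).** A *demand* is a pair $(s,Z_p(s))$ with $s\in S$, $p\in\mathcal P$ and $x_p(s)>0$. A demand $(s,Z)$ is *small* if $|Z\setminus K|\le1$. A set $N$ *meets* it if $s\Rightarrow_NZ$.

By (1), the set $Z$ in a demand is non-empty. So when $k=0$, a small demand is just a pair of vertices.

**Theorem 1.** *Let $\mathcal M$ be an MDP with $k$ constrained choices. For $N\subseteq C$, the following are equivalent.*

1. *$N$ is a reduct.*
2. *$N$ meets every demand.*
3. *$N$ meets every small demand.*

*There are at most $2^k|S||V|$ small demands, and there is a test set of at most this size.*

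*Proof.* By Lemma 1, $N$ preserves all state values under $p$ if and only if $S$ is closed, that is, if and only if $N$ meets the demands arising from $p$. So 1 and 2 are equivalent, and they imply 3.

By Lemma 2, generic valuations give rise only to small demands. Hence 3 implies that $N$ preserves all state values under all generic valuations. By density and (F2), it is a reduct.

The set $Z$ in a small demand consists of a subset of $K$ and at most one further vertex, which is not $\mathit{fail}$. This gives the bound. For the test set, take for each small demand one valuation from which it arises. ∎

When $k=0$, we write $D(s)=\{z\mid(s,\{z\})\text{ is a demand}\}$. These sets also determine NWR equivalence.

**Corollary 1.** *If $k=0$, then $x_p(s)=\max_{z\in D(s)}x_p(z)$ for all $s$ and $p$. Two states satisfy $s\sim s'$ if and only if $D(s)=D(s')$.*

*Proof.* The inequality $\ge$ follows from (1) and (F3). Equality holds for generic $p$ by Lemma 2, and for all $p$ by (F2). So equal sets give equal values. Conversely, if $s\sim s'$ then $Z_p(s)=Z_p(s')$ for all $p$. ∎

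In particular, equivalent states of positive value can almost surely reach a common vertex. For Markov chains, this is the difficult direction of the characterisation of equivalence in [6].

### 3.4 Preserving only some of the values

In model checking, often only the initial state matters. For $I\subseteq S$, call $N$ an *$I$-reduct* if it preserves the values of the states in $I$ under all valuations.

Let $k=0$. Call $p$ *simple* if $Z_p(s)$ is a singleton $\{z_p(s)\}$ for every state $s$ of positive value. For such $p$, let $R_p$ be the least superset of $I$ that contains the successors of $z_p(s)$ whenever it contains a state $s$ of positive value. An *$I$-demand* is a pair $(s,z_p(s))$ with $p$ simple, $s\in R_p$ and $x_p(s)>0$.

**Theorem 2.** *If $k=0$, then $N$ is an $I$-reduct if and only if it meets every $I$-demand.*

*Proof.* Let $N$ be an $I$-reduct and let $p$ be simple. The set $R^*$ of Lemma 1 contains $I$ and is closed. So every $s\in R^*$ of positive value has $z_p(s)E\subseteq R^*$ and $s\Rightarrow_Nz_p(s)$. Hence $R_p\subseteq R^*$, and the $I$-demands arising from $p$ are met.

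Conversely, if $N$ meets every $I$-demand, then $R_p$ is closed for every simple $p$. Lemma 1 gives $I\subseteq R_p\subseteq R^*$. Generic valuations are simple, so density and (F2) complete the proof. ∎

## 4 The Complexity of Optimal Pruning

Although Theorem 1 was proved using transcendental valuations, the demands of a polytopic MDP have small rational witnesses. The *order type* of $p$ is the total preorder that $x_p$ induces on $V$. It determines the exits under $p$, and hence the demands and $I$-demands arising from $p$.

**Lemma 3.** *In a polytopic MDP, every valuation has the same order type as some rational valuation of polynomial bit size.*

The proof is in Appendix A. Values under a rational valuation can be computed by linear programming. So, for polytopic MDPs, being a demand is an NP property, as are being an $I$-demand and violating the NWR.

### 4.1 Trivially parametric MDPs

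**Theorem 3.** *For trivially parametric MDPs, the optimal pruning problem is $\Theta_2^p$-complete. Hardness holds even for acyclic non-weighted MDPs. Membership holds for polytopic MDPs with $k=O(\log|V|)$, and for the problem with $I$-reducts in polytopic MDPs with $k=0$.*

*Proof.* For membership, we use the census technique of [10]. There are polynomially many small demands, and the statement that there are at least $j$ of them is in NP. Binary search finds their number $j^*$ with logarithmically many queries. A last query asks for $j^*$ distinct small demands with witnesses, together with a set of at most $\ell$ choices that meets them. This query is in NP by (F3), and it gives the correct answer by Theorem 1. For $I$-reducts, we count $I$-demands and use Theorem 2.

For hardness, let $\tau(G)$ be the size of a minimum vertex cover of $G$. Deciding whether $\tau(G_1)\le\tau(G_2)$ for two given graphs is $\Theta_2^p$-complete [16]. We use two gadgets.

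*Covering gadget.* Let $G_1$ have $m$ edges. Take a coin for each edge. For each vertex $u$, take a state $h_u$ with moves to the coins of its incident edges. Add a state with a move to every $h_u$. The values of the coins range independently over $(0,1)$. So the $3m$ choices of the coins and of the states $h_u$ are needed, and the moves kept at the last state suffice exactly when they form a vertex cover. The optimum is $3m+\tau(G_1)$.

*Satisfiability gadget.* Let $\varphi$ be a CNF formula with $n$ variables and $q\ge1$ clauses, all non-empty. Take states $y_1,\dots,y_n$ and one state for each literal, and put $y_{n+1}=\mathit{fin}$.

- The state $y_i$ has one choice, whose successors are the two literals of variable $i$.
- Each of these literals has one choice, with successors $y_{i+1}$ and $\mathit{fail}$.
- A further state has a move $\alpha$ to $y_1$. For each clause $c$, it also has a choice $\beta_c$ whose successors are $\mathit{fin}$ and the literals of $c$.

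The first $3n$ states have values in $(0,1)$, so their choices are needed. Each $\beta_c$ is needed too, as one sees by concentrating its distribution on $\mathit{fin}$. The move $\alpha$ can be deleted unless some valuation gives $x(y_1)>x(\beta_c)$ for all $c$. We claim that such a valuation exists exactly when $\varphi$ is satisfiable.

Given a satisfying assignment, put probability $1-\varepsilon$ on the following steps: from $y_i$ to its false literal, from that literal to $y_{i+1}$, from each true literal to $\mathit{fail}$, and from $\beta_c$ to a true literal of $c$. As $\varepsilon\to0$, we get $x(y_1)\to1$ and $x(\beta_c)\to0$.

Conversely, suppose that $x(y_1)>x(\beta_c)$ for all $c$. Then every clause has a literal of value less than $x(y_1)$. The values $x(y_i)$ are non-decreasing in $i$, so every variable has a literal of value at least $x(y_1)$. Hence the literals of value less than $x(y_1)$ can all be made true, and this satisfies $\varphi$.

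The optimum of this gadget is therefore $3n+q+1$ if $\varphi$ is satisfiable, and $3n+q$ otherwise.

*The reduction.* Let $G_2$ have $\nu$ vertices. For $0\le j<\nu$, construct a formula $\varphi_j$ that is satisfiable if and only if $\tau(G_2)\le j$. Exactly $\nu-\tau(G_2)$ of these formulas are satisfiable. Let $\mathcal M$ be the union of the gadgets for $G_1$ and for all $\varphi_j$, sharing only the targets. Then
$$\mathrm{opt}(\mathcal M)=\ell+\tau(G_1)-\tau(G_2)$$
for a number $\ell$ computable in polynomial time. ∎

### 4.2 Fixing some of the probabilities

A fixed distribution allows different exits to have the same value on an open set of valuations. The next construction uses such ties to encode a DNF formula.

Let $\psi$ be a DNF formula over $X_1,\dots,X_n$ with $q$ terms, none contradictory, and let $1\le m\le n$. Let $L$ be the list of these terms, followed by the $2m$ one-literal terms $X_i$ and $\neg X_i$ for $i\le m$. We build an MDP as follows.

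- For each $i\le n$, take coins $c_i^0,c_i^1$ and a state $h_i$ with moves to both.
- For $t\in L$, let $t(i)$ be $c_i^1$ if $X_i$ is a literal of $t$, $c_i^0$ if $\neg X_i$ is, and $h_i$ otherwise.
- For $t\in L$, take a coin $d_t$. The two added terms of each variable share their coin. Otherwise, these coins are distinct.
- For $t\in L$, take a state $e_t$ with a move to $d_t$ and a choice $\gamma_t$. The distribution of $\gamma_t$ is *fixed* to be uniform on $t(1),\dots,t(n)$.
- Take a state $s$ with a move to every $e_t$.

**Lemma 4.** *All choices outside $sE$ are needed. Together with the moves from $s$ indexed by $L'\subseteq L$, they form a reduct if and only if every coin $d_t$ belongs to some member of $L'$ and $\bigvee L'$ is a tautology.*

*Proof.* The first claim follows by varying the values of the coins. Put $\mu=\frac1n\sum_ix(h_i)$. Then $x(\gamma_t)\le\mu$, with equality exactly when each coin $c_i^j$ named by a literal of $t$ has maximal value in its pair. One of the terms $X_1$ and $\neg X_1$ always attains equality. So $x(s)$ is the maximum of $\mu$ and all $x(d_t)$.

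Suppose both conditions hold. Given a valuation, choose an assignment $b$ such that each $c_i^{b_i}$ is maximal in its pair. A term of $L'$ satisfied by $b$ attains $\mu$, and all coins $d_t$ remain available. So the value of $s$ is preserved.

If some $d_t$ is missed, then $s$ loses value when $d_t$ is the unique best coin. If an assignment $b$ falsifies $\bigvee L'$, give each $c_i^{b_i}$ value $2/3$ and all other coins value $1/3$. Then $x(s)=2/3$, while every retained move from $s$ has smaller value. ∎

**Theorem 4.** *For polytopic MDPs, the optimal pruning problem is $\Sigma_2^p$-complete. Hardness holds even for acyclic non-weighted MDPs in which every distribution is either unrestricted or fixed to be uniform.*

*Proof.* By Theorem 1 and Lemma 3, being a reduct is a coNP property. This gives membership.

Deciding sentences $\exists X_1\dots X_m\,\forall X_{m+1}\dots X_n\,\psi$ with $\psi$ in DNF is $\Sigma_2^p$-complete [17]. By Lemma 4, a reduct keeps at least $q+m$ moves at $s$. If it keeps exactly that many, then $L'$ consists of the terms of $\psi$ and one literal for each $i\le m$. Such a disjunction is a tautology exactly when $\psi$ holds under all assignments that falsify these $m$ literals. So the sentence is true if and only if $\mathrm{opt}(\mathcal M)\le|C\setminus sE|+q+m$. ∎

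The same construction shows, unconditionally, that the bound in Theorem 1 must be exponential in $k$.

**Proposition 1.** *For every $n\ge2$, there is a polytopic MDP with $O(n)$ vertices and $k=2n$ in which every test set has at least $2^{k/2}$ elements.*

*Proof.* Take $m=n$ and let $\psi$ have no terms. For $b\in\{0,1\}^n$, keep at $s$ only the moves for the $n$ literals that are false under $b$. By Lemma 4, this is not a reduct. It loses value only under valuations with $x(c_i^{b_i})>x(c_i^{1-b_i})$ for all $i$. No valuation has this property for two different $b$. ∎

### 4.3 Parametric MDPs

Let $\exists\cdot$coETR be the class of problems that reduce in polynomial time to deciding sentences
$$\exists b\in\{0,1\}^n\ \forall y\in\mathbb R^m:\ \neg\varphi(b,y),\tag{2}$$
where $\varphi$ is a quantifier-free formula of real arithmetic.

**Theorem 5.** *For parametric MDPs, the optimal pruning problem is $\exists\cdot$coETR-complete. Hardness holds even for acyclic non-weighted MDPs.*

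The idea is that polynomial labels let an existential formula prescribe which sets of choices can be optimal together. The proof is in Appendix B.

## 5 Action Pruning via Demands

Throughout this section, $k=0$. We show how to obtain the small demands from the NWR, and how to choose a reduct once they are known.

### 5.1 Computing the demands

Call $(s,z)$ a *candidate* if $z$ is a choice or a target other than $\mathit{fail}$, and $s\Rightarrow z$. By (1), every small demand is a candidate. For a candidate, define the following sets.

- $A=\{v\in V\mid v\Rightarrow z\}$.
- $U$ is the set of vertices reachable from $s$ by paths in $A$ that do not continue past $z$.
- $B$ is the set of choices outside $A$ whose state lies in $U$.
- $Y=zE$ if $z$ is a choice, and $Y=\{\mathit{fail}\}$ otherwise.

All of them are computable in polynomial time. Every choice in $U\setminus\{z\}$ has all its successors in $U$, and $U\setminus\{z\}$ contains no target.

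**Theorem 6.** *Let $k=0$. A candidate $(s,z)$ is a demand if and only if $z\not\trianglelefteq B\cup\{y\}$ for some $y\in Y$.*

*Proof.* Suppose that $Z_p(s)=\{z\}$ and $x(s)>0$. We show, along the paths defining $U$, that all vertices of $U$ have value $x(z)$. A step from a state cannot increase the value, and by (F3) no vertex of $A$ has value below $x(z)$. A choice other than $z$ with value $x(z)$ is not an exit, so its successors have that value too.

Hence every $w\in B$ has $x(w)\le x(z)$. Equality would give $w\Rightarrow z$ by (1), contrary to $w\notin A$. Since $z$ is an exit of positive value, some $y\in Y$ also has $x(y)<x(z)$.

Conversely, suppose that $x(z)>x(w)$ for all $w\in B\cup\{y\}$ under some $p$. By (F2), we may take $p$ generic. As $x(z)>x(y)$, the vertex $z$ is an exit of positive value. Suppose that $\mu=\max_Ux>x(z)$, and let $\sigma$ be optimal. At a state of $U$ with value $\mu$, the strategy $\sigma$ selects a choice of value $\mu$. This choice is not in $B$, so it is in $U$. A choice of $U$ with value $\mu$ has all its successors in $U$, so they all have value $\mu$. Thus no $\sigma$-path from these vertices reaches a target, contradicting (F1). Therefore $x(s)=x(z)$, and Lemma 2 gives $Z_p(s)=\{z\}$. ∎

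So at most $|S|(|E|+|T|)$ NWR queries, fixed in advance, determine all reducts. A sound under-approximation of the NWR, such as that of [6], can be used in place of exact answers. We then discard a candidate only if all its relations $z\trianglelefteq B\cup\{y\}$ have been inferred. Every set of choices that meets the remaining candidates is a reduct.

### 5.2 Choosing a reduct

For a non-target state $s$ and $r\in sE$, say that $r$ *covers* $z\in D(s)$ if $r\Rightarrow z$ in $\mathcal M$.

**Corollary 2.** *Let $k=0$ and suppose that $\mathcal M$ has no end components. Then $N$ is a reduct if and only if, for every non-target state $s$, the choices in $N\cap sE$ cover $D(s)$.*

*Proof.* Necessity follows from Theorem 1, by considering the first choice of a strategy witnessing $s\Rightarrow_Nz$.

For sufficiency, let $p$ be generic and let $s$ be a non-target state of positive value, with $Z_p(s)=\{z\}$. A retained choice $r$ that covers $z$ has $x(r)\ge x(z)=x(s)$. So $x$ solves the Bellman equations of $\mathcal M_N$, whose solution is unique. We conclude by density and (F2). ∎

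Given the demands of such an MDP, the greedy set-cover algorithm [4] therefore finds a reduct of size at most $(1+\ln|V|)\,\mathrm{opt}(\mathcal M)$ in polynomial time. In contrast, exhaustive pruning in an arbitrary order can be off by a factor $\Omega(|S|)$, as in Example 1. For non-weighted MDPs, that example is the worst case up to a constant factor.

**Corollary 3.** *If $k=0$, every inclusion-minimal reduct $N$ has $|N|\le|S|\,(\mathrm{opt}(\mathcal M)+|T|)$.*

*Proof.* A choice in $\bigcup_sD(s)$ belongs to every reduct, so this union has at most $\mathrm{opt}(\mathcal M)+|T|$ elements. For each element $z$, one strategy of $\mathcal M_N$ meets all demands $(s,z)$, by (F3). It uses at most $|S|$ choices. By Theorem 1, the choices of these strategies form a reduct, which equals $N$ by minimality. ∎

## 6 Conclusions

We have shown that the safe prunings of a trivially parametric MDP are described by at most quadratically many almost-sure reachability constraints. This makes optimal pruning $\Theta_2^p$-complete, while fixed probabilities raise it to $\Sigma_2^p$ and polynomial labels to $\exists\cdot$coETR.

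Our results are theoretical, and we have not measured how far the reductions reported in [6] are from optimal. Theorem 6 and Corollary 2 give a way of doing so with a SAT solver and a set-cover solver. It would also be interesting to know whether a similar characterisation exists for reductions that may add transitions as well as delete them.

## A Proof of Lemma 3

We use two standard facts [15, Chapter 10]. The vertices of a rational polytope have polynomial bit size. A feasible system of rational linear equations and strict or non-strict inequalities has a rational solution of polynomial bit size.

Fix $p$ and put $x=x_p$. For each choice $r$, let $Q_r$ be the polytope of distributions on $rE$ that satisfy the inequalities of $r$, with zero probabilities allowed. By Carathéodory's theorem, $p_r$ is a convex combination, with positive coefficients, of at most $|rE|$ vertices $q_{r,j}$ of $Q_r$. Every convex combination of these vertices with positive coefficients has full support, and is therefore admissible.

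Consider the following linear constraints on $y\in\mathbb R^V$.

- $y(t)=\rho(t)$ for all $t\in T$.
- $y(u)-y(v)$ has the same sign as $x(u)-x(v)$, for all $u,v\in V$.
- $q_{r,j}\cdot y-y(r)$ has the same sign as $q_{r,j}\cdot x-x(r)$, for all $r$ and $j$.

Here signs range over $\{-,0,+\}$. The vector $x$ is a solution, so there is a rational solution $y$ of polynomial size. Since $p_r\cdot x=x(r)$, the signs for a fixed $r$ in the third item are either all zero or include both $+$ and $-$. Hence some convex combination $p'_r$ of the $q_{r,j}$, with positive rational coefficients of polynomial size, satisfies $p'_r\cdot y=y(r)$.

It remains to show that $y=x_{p'}$. By the order constraints, $y$ is non-negative, vanishes exactly where $x$ does, and satisfies the Bellman equations at states. It satisfies them at choices by the definition of $p'$. So $y\ge x_{p'}$ by (F1).

Let $\sigma$ be optimal for $p$. The order constraints give $y(s)=y(\sigma(s))$. Thus $y$ and the expected weight of $\sigma$ under $p'$ satisfy the same averaging equations. They agree on targets, and by (F2) they agree where $y=0$. Every other vertex has a $\sigma$-path to a target, so they agree everywhere. Hence $y\le x_{p'}$. ∎

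## B Proof of Theorem 5

### B.1 Membership

Let $\Phi_p$ and $\Phi_p^N$ be the right-hand sides of the Bellman equations of $\mathcal M$ and $\mathcal M_N$. For $0<\lambda<1$, the monotone contraction $\lambda\Phi_p$ has a unique fixed point. This point is non-negative, at most $x_p$, and non-decreasing in $\lambda$. Its limit as $\lambda\to1$ is a fixed point of $\Phi_p$, and so equals $x_p$ by (F1).

Consequently, $N$ fails to be a reduct if and only if there are parameter values defining a valuation $p$, a number $\lambda\in(0,1)$, and vectors $w,w'\ge0$ with
$$w=\lambda\Phi_p(w),\qquad w'=\Phi^N_p(w'),\qquad w(s)>w'(s)\text{ for some }s\in S.$$
This is an existential formula of polynomial size, whose free variables are the bits describing $N$. Taking its disjunction with $|N|>\ell$, we express $\mathrm{opt}(\mathcal M)\le\ell$ in the form (2).

### B.2 Hardness

Take a sentence (2) with $n\ge1$. Introduce parameters $z_i^0,z_i^1$ for $i\le n$. Let $\chi(z)$ state that all of them lie in $\{0,1\}$ and that one of the following holds.

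(a) For some $i$, we have $z_i^0=z_i^1=1$ and all other entries are $0$.

(b) We have $z_i^1=1-z_i^0$ for all $i$, and $\exists y\,\varphi(z^0,y)$.

By the standard introduction of auxiliary variables for subterms and subformulas (see [14]), we can compute in polynomial time a system of quadratic equations $f_1=\dots=f_q=0$ whose solutions project exactly onto the vectors $z$ satisfying $\chi$.

As in [6], we enforce constraints through the requirement that labels form distributions. For each $j$, add a state with one choice, labelled $\frac12+f_j$ towards $\mathit{fin}$ and $\frac12$ towards $\mathit{fail}$. This forces $f_j=0$. Add a state $s$ with $2n$ choices $\alpha_i^c$, labelled $(1+z_i^c)/3$ towards $\mathit{fin}$ and $(2-z_i^c)/3$ towards $\mathit{fail}$.

Valuations exist by (a), and the first $q$ choices are needed. Every $z$ satisfying $\chi$ has an entry equal to $1$. So a set $W\subseteq sE$ preserves the value of $s$ exactly when every such $z$ has a $1$ at an index in $W$.

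By (a), this requires $|W|\ge n$, with equality only if $W=\{\alpha_i^{b_i}\mid i\le n\}$ for some $b\in\{0,1\}^n$. Such a set handles all vectors of type (a). A vector of type (b) vanishes on it exactly when $z^0=b$. Hence it preserves the value of $s$ if and only if no $y$ satisfies $\varphi(b,y)$. The sentence is therefore true if and only if $\mathrm{opt}(\mathcal M)\le q+n$. ∎
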